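\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\sub}[1]{\par\smallskip\noindent{\it #1}}
\newcommand{\rf}{\par\smallskip\noindent}
\newcommand{\done}{\hfill$\square$\par}

\begin{document}

\title{On the Number of Variables Discarded by the\\ Most Powerful Subset for Hotelling's $T^2$-test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Perlman (2019) asked whether the subset of variables that maximizes the power of Hotelling's $T^2$-test has only one or two members over a substantial part of the alternative hypothesis. We show that in high dimension, when correlation matrices are weighted by volume, nearly the opposite is true. Fix the size $\alpha$, let the dimension $p\to\infty$ with any sample size $N>p$, and let the correlation matrix be uniformly distributed. For any nonrandom direction of the standardized mean, the most powerful subset \emph{discards} only $O_P(\sqrt p)$ variables, simultaneously at all distances from the null hypothesis. If $N$ or the noncentrality is $O(p)$, the exact order of the number discarded is $\min\{p^{1/2},(p^2/\nu)^{1/3}\}$, where $\nu=\min(p,N-p)$. Subsets that discard many more than $\sqrt p$ variables have power tending to $\alpha$ whenever the best power stays away from 1. The results extend to a range of laws that favor better-conditioned correlation matrices.
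\end{abstract}

\hd{1. Introduction.} This paper examines how far the case for parsimonious variable selection made in [P] extends beyond the examples treated there. Notation is fixed in \S1.1, the problem and earlier work are recalled in \S1.2, and the results are summarized in \S1.3.

\sub{1.1. The $T^2_\omega$-tests.} A sample of size $N>p$ from a $p$-variate normal distribution is used to test that the mean vector is zero, the covariance matrix being unknown. Let $R$ be the correlation matrix. Write the vector of means divided by standard deviations as $t\gamma$, where $t>0$ and $\gamma$ has Euclidean length $|\gamma|=1$. For a nonempty $\omega\subset\{1,\dots,p\}$, Hotelling's statistic $T^2_\omega$ based on the variables in $\omega$ has the noncentral $f$-distribution with $|\omega|$ and $N-|\omega|$ degrees of freedom and noncentrality
\begin{equation}
\Lambda_\omega=Nt^2L_\omega,\qquad L_\omega:=\gamma_\omega'R_\omega^{-1}\gamma_\omega .
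\end{equation}
The subscript is dropped when all variables are used; always $L_\omega\le L$. Fix $\alpha\in(0,1)$, and let $\pi_m(\lambda)$ be the power of the size-$\alpha$ $f$-test with $m$ and $N-m$ degrees of freedom at noncentrality $\lambda$. For $\alpha<\beta<1$ define $\lambda_m(\beta)$ by $\pi_m(\lambda_m(\beta))=\beta$.

\sub{1.2. The parsimonious variable-selection problem.} Das Gupta and Perlman [DGP] showed that $\pi_m(\lambda)$ decreases in $m$, so that discarding variables can raise the power. Call $\hat\omega$ an \emph{oracle subset} at $(t\gamma,R)$ if it maximizes $\pi_{|\omega|}(\Lambda_\omega)$, and let $\hat\pi$ be the maximum. Perlman's Parsimonious Variable-Selection Problem (PVSP) [P, \S5] asks whether $|\hat\omega|$ is small, say 1 or 2, on a substantial portion of the alternative hypothesis. He obtained affirmative results for $p=2$ and $N=3,5$, for local or distant alternatives or for small $\alpha$. For $N=p+2$, intraclass $R$, and certain $\gamma$, he showed that a pair of variables usually beats the overall test at local and distant alternatives, and noted that this does not determine $|\hat\omega|$.

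The weakness of the overall test for $p$ near $N$ was quantified by Bai and Saranadasa [BS]. Related power calculations recommend reduction to about half the sample size, by random projections [LJW] or random subsets [FB]. These concern a typical reduction, whereas the oracle takes the best of $2^p-1$. Extreme eigenvalues over all principal submatrices of a Wishart matrix are studied in [CJL] and [DJPY], for submatrices of small order. Here the submatrices of nearly full order are decisive.

\sub{1.3. Summary of results.} In [P], portions of the alternative are judged by the lengths of intervals of correlations. For unrestricted $R$ the corresponding measure is volume, that is, the uniform distribution on the set of correlation matrices. Under this distribution, as $p\to\infty$, the number $p-|\hat\omega|$ of discarded variables has the following order in probability (Theorem 4.1).
\begin{center}
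\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
&$N-p\le\sqrt p$&$\sqrt p\le N-p\le p$&$N-p\ge p$\\ \hline
$p-|\hat\omega|$&$p^{1/2}$&$\{p^2/(N-p)\}^{1/3}$&$p^{1/3}$\\ \hline
\end{tabular}
\end{center}
The upper bounds hold simultaneously for all $t>0$. The lower bounds hold for all $t>0$ if $N=O(p)$, and otherwise for all $t$ with $\Lambda=O(p)$. The direction $\gamma$ is nonrandom but arbitrary, and may have a single nonzero coordinate. Thus, for volume and large $p$, the answer to the PVSP is negative. It remains negative if ``one or two variables'' is relaxed to ``at most 99\% of the variables.''

We also measure what parsimony costs. Define the \emph{efficiency} of $\omega$ by
\begin{equation}\label{eff}
\eff(\omega)=\Lambda_\omega/\lambda_{|\omega|}(\hat\pi).
\end{equation}
This is the noncentrality of $T_\omega^2$ as a fraction of what it would need to match the oracle. It is at most 1, with equality exactly for oracle subsets. Under the uniform distribution, all subsets with $p-|\omega|\gg\sqrt p$ have efficiency tending to 0. The overall test has efficiency tending to 1 if $N-p\gg\sqrt p$, and to 0 if $N-p\ll\sqrt p$.

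The exponents come from balancing two effects. Discarding $j\le\nu:=\min(p,N-p)$ variables reduces the noncentrality required for a fixed power by a fraction of order $j/\nu$ (Section 2). Discarding the best $j$ variables costs a fraction of order $j^4/p^2$ of the available noncentrality, for $j$ between the orders $p^{1/4}$ and $p^{1/2}$ (Section 3). A uniformly distributed $R$ is ill-conditioned [H], so we also treat laws under which the condition number grows arbitrarily slowly. For these a restriction on $\gamma$ can become necessary (Example 4.3).

Throughout, $c$ and $C$ denote positive constants that may depend on $\alpha$ and on the constants in the hypotheses, and $\asymp$ denotes equality up to such constants.

\hd{2. Some power comparisons valid at all distances.} Fix $N$, regard $m\in[1,N-1]$ as a real variable, and set
\[
n=N-m,\qquad a=m/2,\qquad b=n/2,\qquad s=\lambda/2 .
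\]
Let $x$ be the upper $\alpha$-quantile of the Beta$(a,b)$ distribution, $y=1-x$, and $c_k=\Pr[\mathrm{Beta}(a+k,b)>x]$. The Poisson mixture representation ([DGP], (2.1)) gives
\begin{gather}
\pi_m=e^{-s}\sum_{k\ge0}\frac{s^k}{k!}c_k,\qquad
\frac{\partial\pi_m}{\partial s}=e^{-s}\sum_{k\ge0}\frac{s^k}{k!}w_k,\label{mix}\\
w_k:=c_{k+1}-c_k=\frac{\Gamma(a+b+k)}{\Gamma(a+k+1)\Gamma(b)}x^{a+k}y^b .\label{wk}
\end{gather}
Let $K$ be a random integer with $\Pr[K=k]\propto s^kw_k/k!$. Then
\begin{equation}\label{EK}
\frac{\E K}{s}=\E\frac{w_{K+1}}{w_K}=x\,\E\frac{a+b+K}{a+1+K}.
\end{equation}
The first result makes the monotonicity in [DGP] quantitative. It will matter that the coefficient $9/5$ is less than 2.

\hd{Proposition 2.1.} The function $\lambda_m(\beta)$ increases in $m$. There is an $n_0=n_0(\alpha)$ such that, for all $m,n\ge n_0$ and all $\beta\in(\alpha,1)$,
\begin{equation}\label{rate}
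c\Big(\frac1n+\frac1{m+\lambda_m(\beta)}\Big)\le\frac{\partial}{\partial m}\log\lambda_m(\beta)\le\frac3{5m}+\frac9{5n}.
\end{equation}

\hd{Proof.} All derivatives in $a$ are taken with $a+b$ fixed. If $(T_1,T_2-T_1,1-T_2)$ has the Dirichlet$(a+k,h,b-h)$ distribution, then $T_1\sim\mathrm{Beta}(a+k,b)$ and $T_2\sim\mathrm{Beta}(a+k+h,b-h)$. Since $h\Gamma(h)\to1$ as $h\downarrow0$, the derivative of $c_k$ with $x$ held fixed is
\[
\lim_{h\downarrow0}\frac{\Pr[T_1\le x<T_2]}h
=\frac1{B(a+k,b)}\int_0^x\!\!\int_x^1\frac{t_1^{a+k-1}(1-t_2)^{b-1}}{t_2-t_1}\,dt_2\,dt_1 .
\]
Let $U,V$ be independent with $U/a\sim\mathrm{Beta}(1,a)$ and $V/b\sim\mathrm{Beta}(1,b)$. Put $\theta=ay/(bx)$, and let $\phi_k$ be the Beta$(a+k,b)$ density at $x$. The substitution $t_1=x(1-u/a)$, $t_2=x+yv/b$ turns the last display into
\[
\frac{y\phi_k}{b}\,\E\frac{(1-U/a)^k}{U+\theta V}.
\]
The motion of $x$ contributes the further term $-\phi_k\,\partial x/\partial a$, and $\partial x/\partial a$ is determined by $c_0\equiv\alpha$. Because $y\phi_{k+1}=(a+b+k)w_k$, we obtain
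\begin{equation}\label{delta}
-\frac{\partial c_{k+1}}{\partial a}=(k+1)w_k\delta_k,\qquad
\delta_k:=\frac1b\,\E\frac{H_k}{U+\theta V}>0,
\end{equation}
where $H_k=\frac{a+b+k}{k+1}\{1-(1-U/a)^{k+1}\}$. For $0\le u\le1$,
\[
\frac{(k+1)u}{1+ku}\le1-(1-u)^{k+1}\le\min\{1,(k+1)u\},
\]
the first inequality being a consequence of $(1-u)^k(1+ku)\le1$. Hence
\begin{equation}\label{H}
\frac{a+b+k}{a+k}\min(U,1)\le H_k\le1+\frac{a+b}aU .
\end{equation}
In particular $\delta_k$ is bounded in $k$, locally uniformly in $a$, so \eqref{mix} may be differentiated termwise. This gives $-\partial\pi_m/\partial a=s(\partial\pi_m/\partial s)\E\delta_K$, that is,
\begin{equation}\label{exact}
\frac{\partial}{\partial m}\log\lambda_m(\beta)=\tfrac12\E\delta_K>0\qquad(s=\lambda_m(\beta)/2).
\end{equation}

Now let $\min(a,b)\to\infty$. Then $\theta\to1$, since $1/\theta$ is the upper $\alpha$-quantile of the normalized $F_{m,n}$ distribution. The densities of $U$ and $V$ converge to $e^{-u}$ and are bounded by $e^{-u/2}$. By dominated convergence,
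\[
\E\frac U{U+\theta V}\to\frac12,\qquad \E\frac1{U+\theta V}\to1,
\]
and $\E[\min(U,1)/(U+\theta V)]$ has a positive limit. So by \eqref{H}, uniformly in $k$,
\[
c\Big(\frac1b+\frac1{a+k}\Big)\le\delta_k\le(1+o(1))\Big(\frac1{2a}+\frac3{2b}\Big).
\]
By \eqref{EK}, $\E K\le sx(a+b)/a=s(a+b)/(a+\theta b)\le\lambda$ once $\theta\ge\frac12$. Thus \eqref{rate} follows from \eqref{exact} and Jensen's inequality.\done

\medskip
A cruder bound covers small $m$. Write $w(m)$ for $w_0$, so that $\pi_m'(0)=w(m)/2$, and put $\ell(\beta)=\log\{(1-\alpha)/(1-\beta)\}$.

\hd{Proposition 2.2.} For $m,n\ge1$, $w(m)\asymp\sqrt{n/(mN)}$. For $n\ge2$, $\ell(\pi_m(\lambda))$ is convex in $\lambda$. For $1\le m\le m'\le N-2$ and all $\beta\in(\alpha,1)$,
\begin{equation}\label{crude}
\lambda_{m'}(\beta)/\lambda_m(\beta)\le1/w(m').
\end{equation}

\hd{Proof.} By \eqref{wk}, $aw_0=x^ay^b/B(a,b)$. This is the density of $\log(\chi_m^2/\chi_n^2)$ at its upper $\alpha$-quantile. That density is log-concave, with variance $\psi'(a)+\psi'(b)\asymp(a+b)/(ab)$, where $\psi'$ is the trigamma function. For a log-concave density $f$ with distribution function $F$ and variance $\sigma^2$, the function $f\circ F^{-1}$ is concave and its value at $\frac12$ lies between absolute multiples of $1/\sigma$ ([BL], Appendix B). So its value at $1-\alpha$ is $\asymp1/\sigma$, which proves the first assertion.

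The logarithmic derivative of $\partial\pi_m/\partial s$ is $-1+\E K/s$. For $b\ge1$ this is nonincreasing by \eqref{EK}, because $K$ increases stochastically with $s$. Therefore $\partial\pi_m/\partial s$ is log-concave, and so is its tail integral $1-\pi_m$. This is the second assertion, and it implies $\ell(\pi_{m'}(\lambda))\ge w(m')\lambda/2$. On the other hand \eqref{mix} gives $1-\pi_m\ge(1-\alpha)e^{-s}$, so $\ell(\pi_m(\lambda))\le\lambda/2$. These two bounds yield \eqref{crude}.\done

\hd{3. Some noncentrality comparisons for random correlation matrices.} From now on $p\to\infty$, and $N$, $\gamma$, and $\kappa$ are nonrandom sequences, with $\kappa$ an integer satisfying
\begin{equation}\label{law}
2\le\kappa=o(p),\qquad\text{and $R$ has density proportional to }(\det R)^{\kappa/2-1}.
\end{equation}
These are laws of [LKJ]; the uniform distribution is the case $\kappa=2$. Put
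\[
d=p+\kappa-1,\qquad J=\sqrt{p\kappa}.
\]
Let $G$ be a $d\times p$ matrix of independent $N(0,1)$ variables with columns $g_i$. Let $W=G'G$, and let $D$ be the diagonal part of $W$. We may take $R=D^{-1/2}WD^{-1/2}$ ([M], \S5.1). Then $R$ is independent of $D$, and $\max_iD_{ii}=O_P(d)$.

The letter $M$ denotes a random quantity that is at least 1 and is $O_P(1)$. It may change at each occurrence, but it never depends on $t$, $\omega$, or any other running variable.

\hd{Proposition 3.1.} Assume \eqref{law}.

(a) $p/(M\kappa)\le L\le Mp/\kappa$.

(b) Simultaneously for all nonempty $\omega$, with $j=p-|\omega|$ and $L/0=\infty$,
\begin{equation}\label{lower}
(L/L_\omega)^2\ge1+(j/J)^4/M .
\end{equation}

(c) For any nonrandom integers $j$ with $\max\{\kappa,(p\kappa^2)^{1/4}\}\le j\le J$,
\begin{equation}\label{upper}
\min_{|\omega|=p-j}(L/L_\omega)^2\le1+M(j/J)^4 .
\end{equation}

Part (b) rests on two lemmas. The first shows that $L_\omega$ can be large only if $W_\omega$ is nearly singular. The second limits how nearly singular $W_\omega$ can be, especially when $L_\omega$ is close to $L$. Let $G_\omega$ consist of the columns in $\omega$, and let $\sigma_\omega$ be its least singular value. With $\zeta=D^{1/2}\gamma$ we have $L_\omega=\zeta_\omega'W_\omega^{-1}\zeta_\omega$. Chen and Dongarra ([CD], proof of Lemma 4.1) showed that $\Pr[\sigma_\omega\le u]\le(u\sqrt d)^q/q!$ for $|\omega|\ge2$, where $q=d-|\omega|+1$. Thus
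\begin{equation}\label{CD}
\Pr[\sigma_\omega\le u]\le(eu\sqrt d/q)^q,\qquad q=\kappa+p-|\omega|.
\end{equation}
For $|\omega|=1$, \eqref{CD} follows from $\Pr[\chi_d\le u]\le u^d/\{2^{d/2}\Gamma(\frac d2+1)\}$.

\hd{Lemma 3.2.} For all nonempty $\omega$, $L_\omega\sigma_\omega\le M\sqrt d$.

\hd{Proof.} Let $\sigma_{(1)}\le\dots\le\sigma_{(p)}$ be the singular values of $G$. By interlacing, $\sigma_{(i)}\ge\sigma_{\{i,\dots,p\}}$. Apply \eqref{CD} with $u=\epsilon q/(e\sqrt d)$ and sum the bounds $\epsilon^q$ over $i$. This gives the familiar estimate (cf.\ [S])
\begin{equation}\label{sv}
\sigma_{(i)}\ge(\kappa+i-1)/(M\sqrt d),\qquad i=1,\dots,p.
\end{equation}
Let $u_i$ be the coordinates of $\gamma$ in the corresponding eigenbasis of $W$. By orthogonal invariance the $u_i^2$ are exchangeable with mean $1/p$. Their running averages form a reverse martingale, so Doob's inequality gives $\sum_{i\le k}u_i^2\le Mk/p$ for all $k$. By summation by parts and \eqref{sv}, for all $\tau>0$,
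\[
\gamma'(W+\tau I)^{-1}\gamma\le\frac Mp\sum_{i=1}^p\frac1{\sigma_{(i)}^2+\tau}
\le\frac Mp\int_0^\infty\frac{dv}{v^2/d+\tau}\le\frac M{\sqrt{d\tau}} .
\]
For $z\ne0$ take $\tau=|Gz|^2/|z|^2$. By the Cauchy--Schwarz inequality,
\[
(\gamma'z)^2\le2|Gz|^2\,\gamma'(W+\tau I)^{-1}\gamma\le M|z|\,|Gz|/\sqrt d .
\]
Moreover $\E|\zeta-\sqrt d\,\gamma|^2=\E(\chi_d-\sqrt d)^2\le2$, and $|z|\le M\sqrt d\,|Gz|$ by \eqref{sv}. Hence for all $z$,
\[
(\zeta'z)^2\le2d(\gamma'z)^2+2|\zeta-\sqrt d\,\gamma|^2|z|^2\le M\sqrt d\,|z|\,|Gz| .
\]
Finally let $z$ equal $W_\omega^{-1}\zeta_\omega$ on $\omega$ and zero elsewhere. Then $\zeta'z=|Gz|^2=L_\omega$ and $|z|\le|Gz|/\sigma_\omega$, and the lemma follows.\done

\medskip
The next proof uses a union bound over submatrices, as in the study of erasure-robust frames [W], but applies it to a product of two quantities. Put $Y_\omega=\min\{1,(L-L_\omega)/L_\omega\}$.

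\hd{Lemma 3.3.} For all $\omega$ with $3\le|\omega|=p-j<p$, we have $Y_\omega\sigma_\omega^2\ge j^4/(Md^3)$.

\hd{Proof.} Condition on $G_\omega$, and suppose first that $L_\omega>0$. The vector $v=G_\omega W_\omega^{-1}\zeta_\omega$ lies in the column space of $G_\omega$ and has $|v|^2=L_\omega$. For $i\notin\omega$ let $h_i$ be the component of $g_i$ orthogonal to this space, and let $r_i=|g_i-h_i|$. Let $H$ be the matrix with the $j$ columns $h_i$. Block inversion of $W$ gives
\begin{equation}\label{schur}
L-L_\omega=z'(H'H)^{-1}z,\qquad z_i=\gamma_i|g_i|-v'g_i\quad(i\notin\omega).
\end{equation}
Given $h_i$ and $r_i$, the length $|g_i|$ is fixed, while $v'g_i$ is a multiple of one coordinate of a uniform point on the sphere in $\mathbb R^{|\omega|}$. Since $|\omega|\ge3$, the conditional density of $v'g_i$ is largest at 0, and that value bounds the conditional density of $z_i$. Averaging over $r_i$ shows that, given $H$, the $z_i$ are independent with densities at most $(2\pi L_\omega)^{-1/2}$.

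The ellipsoid $\{z'(H'H)^{-1}z\le\tau L_\omega\}$ has volume at most $(2\pi e\tau L_\omega/j)^{j/2}\det(H'H)^{1/2}$. By Hadamard's inequality, $\E\det(H'H)^{1/2}\le q^{j/2}$, where $q=\kappa+j$. Therefore
\[
\Pr[Y_\omega\le\tau\mid G_\omega]\le(e\tau q/j)^{j/2}\qquad(\tau>0);
\]
this is trivial when $\tau\ge1$ or $L_\omega=0$. Integration of \eqref{CD} gives
\[
\E\sigma_\omega^{-j}\le\frac q{q-j}\Big(\frac{e\sqrt d}q\Big)^j\le\Big(\frac{2e\sqrt d}q\Big)^j .
\]
Hence $\Pr[Y_\omega\sigma_\omega^2\le\tau]\le(4e^3\tau d/j^2)^{j/2}$. Take $\tau=\epsilon j^4/d^3$ and use $\binom pj\le(ed/j)^j$. The probability that some $\omega$ has $Y_\omega\sigma_\omega^2\le\epsilon j^4/d^3$ is at most $\sum_{j\ge1}(4e^5\epsilon)^{j/2}$, which tends to 0 with $\epsilon$.\done

\hd{Proof of Proposition 3.1.} (a) We compare $\gamma$ with a nearby vector for which Wishart theory applies exactly. Let $k_d=\E\chi_d^{-1}$, so that $1/d\le k_d^2\le1/(d-2)$, and put
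\[
\tilde\gamma=D^{-1/2}\gamma/k_d,\qquad
\tilde L_\omega=\tilde\gamma_\omega'R_\omega^{-1}\tilde\gamma_\omega=\gamma_\omega'W_\omega^{-1}\gamma_\omega/k_d^2,\qquad
\Xi=(\tilde\gamma-\gamma)'R^{-1}(\tilde\gamma-\gamma).
\]
Given $R$, the differences $\tilde\gamma_i-\gamma_i$ are independent, with mean 0 and variance at most $2\gamma_i^2/(d-2)$. The diagonal entries of $R^{-1}$ are exchangeable, so $\E[\Xi/\tr R^{-1}]\le2/\{p(d-2)\}$. By \eqref{sv},
\[
\tr R^{-1}\le\max_iD_{ii}\sum_i\sigma_{(i)}^{-2}\le Md^2/\kappa .
\]
Thus $\Xi\le M/\kappa$. As quadratic forms in $\gamma$, both $L_\omega$ and $L-L_\omega$ are nonnegative and bounded by $L$. The triangle inequality therefore gives, for all $\omega$,
\begin{equation}\label{pert}
\big|L_\omega^{1/2}-\tilde L_\omega^{1/2}\big|^2\le M/\kappa,\qquad
L-L_\omega\le2(\tilde L-\tilde L_\omega)+M/\kappa .
\end{equation}
Since $s_0:=1/\gamma'W^{-1}\gamma\sim\chi_\kappa^2$, the quantity $\tilde L=1/(k_d^2s_0)$ has exact order $p/\kappa$ in probability. By \eqref{pert}, so has $L$.

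(b) The cases $j=0$ and $L_\omega=0$ are trivial. For $|\omega|\ge3$, Lemmas 3.2 and 3.3 give $L_\omega^2\le M(d/j)^4Y_\omega$. Also $Y_\omega\le2(1-L_\omega/L)\le2(1-L_\omega^2/L^2)$. Hence
\[
L_\omega^{-2}-L^{-2}\ge(j/d)^4/M .
\]
Multiply by $L^2$ and use (a). For $|\omega|\le2$, apply the result to a superset of size 3.

(c) We discard variables having small coefficients in the vector $W^{-1}\gamma$. The distribution theory is that of sample minimum-variance portfolio weights (cf.\ [OS]). Let the columns of $F:p\times(p-1)$ be an orthonormal basis of $\gamma^\perp$. Then $G\gamma$ and $GF$ are independent and standard normal. Put
\[
V=F'WF,\qquad\xi=-V^{-1}F'W\gamma,\qquad x=\gamma+F\xi .
\]
The vector $x$ minimizes $|Gz|^2$ subject to $\gamma'z=1$, and $|G(x+Fh)|^2=s_0+h'Vh$. Now $V\sim W_{p-1}(d,I)$ and $\xi\mid V\sim N(0,V^{-1})$. Multiplying these densities shows that
\begin{equation}\label{cond}
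V\mid\xi\sim W_{p-1}\big(d+1,(I+\xi\xi')^{-1}\big),
\end{equation}
and that $\xi$ has density proportional to $(1+|\xi|^2)^{-(d+1)/2}$. So $\xi$ can be represented as a standard normal vector divided by an independent variable $\chi$, with $\chi^2\sim\chi^2_{\kappa+1}$.

Let $\mathcal I$ index the $\lfloor p/2\rfloor$ smallest values of $|\gamma_i|$. Then $|\gamma_{\mathcal I}|^2\le\frac12$ and $\gamma_i^2\le2/p$ on $\mathcal I$. Let $S\subset\mathcal I$ index the $j$ smallest values of $|x_i|$, $i\in\mathcal I$, and let $\omega$ be the complement of $S$ in $\{1,\dots,p\}$. Given $\chi$, we have $\chi x_{\mathcal I}\sim N(\chi\gamma_{\mathcal I},I-\gamma_{\mathcal I}\gamma_{\mathcal I}')$. Its density is at most $\sqrt2$ times that of $N(\chi\gamma_{\mathcal I},I)$. With probability tending to 1, all coordinates of $\chi\gamma_{\mathcal I}$ lie in $[-1,1]$. Under the latter normal law, each coordinate then falls independently in $[-Cj/p,Cj/p]$ with probability at least $4j/p$, for a suitable $C$ and large $p$. Since $j\to\infty$, at least $j$ of them do so with probability tending to 1. Consequently
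\begin{equation}\label{small}
|x_S|^2\le Mj^3/(p^2\kappa).
\end{equation}

Let $F_S$ consist of the rows of $F$ in $S$, so that $F_SF_S'=I-\gamma_S\gamma_S'\ge\frac12I$. Then
\[
\frac1{\gamma_\omega'W_\omega^{-1}\gamma_\omega}=\min\{|Gz|^2:\gamma'z=1,\ z_S=0\}=s_0+\Delta,
\qquad\Delta:=x_S'(F_SV^{-1}F_S')^{-1}x_S .
\]
Recall that if $V\sim W_r(f,\Sigma)$ and $B:j\times r$ has rank $j$, then $(BV^{-1}B')^{-1}\sim W_j(f-r+j,(B\Sigma^{-1}B')^{-1})$ ([M], Theorem 3.2.11). Since $S$ and $x$ are functions of $\xi$, \eqref{cond} gives
\[
\E[\Delta\mid\xi]=(\kappa+1+j)\,x_S'\{F_S(I+\xi\xi')F_S'\}^{-1}x_S\le2(\kappa+1+j)|x_S|^2 .
\]
As $j\ge\kappa$, it follows from \eqref{small} that $\tilde L/\tilde L_\omega-1=\Delta/s_0\le M(j/J)^4$. As $j\le J$, the quantity $\tilde L_\omega$ has exact order $p/\kappa$, and by \eqref{pert} so has $L_\omega$. The second part of \eqref{pert} now gives
\[
L/L_\omega-1\le M\{(j/J)^4+1/p\}.
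\]
Since $1/p\le(j/J)^4\le1$ by hypothesis, \eqref{upper} follows.\done

\hd{4. The size of the oracle subset.} Set
\begin{equation}
\nu=\min(p,N-p),\qquad j^*=\min\big\{(p\kappa)^{1/2},\ (p^2\kappa^2/\nu)^{1/3}\big\}.
\end{equation}
We shall need one of the following two conditions:
\[
\text{(A)}\quad\kappa^2=o(\nu+J);\qquad\qquad\text{(B)}\quad\sum_i\gamma_i^6=O(p^{-2}).
\]
Condition (A) leaves $\gamma$ free. It holds for every $N$ if $\kappa=o(p^{1/3})$, and in particular for the uniform distribution. Condition (B) says that $\gamma$ is spread out, and it permits every $\kappa=o(p)$. By \eqref{sv} the condition number of $R$ is $O_P(p^2/\kappa^2)$, a bound that may then grow arbitrarily slowly.

\hd{Theorem 4.1.} Fix $\alpha\in(0,1)$, let $p\to\infty$ with $N>p$, and assume \eqref{law} and either (A) or (B).

(i) For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for large $p$, with probability at least $1-\epsilon$,
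\[
p-|\hat\omega|\le C_\epsilon\,j^*\quad\text{for all $t>0$ and all oracle subsets $\hat\omega$ at $(t\gamma,R)$.}
\]

(ii) For every $\epsilon>0$ and $B\ge1$ there is a constant $c_{\epsilon,B}>0$ such that, for large $p$, with probability at least $1-\epsilon$,
\[
p-|\hat\omega|\ge c_{\epsilon,B}\,j^*\quad\text{for all $t>0$ with $\min(N,\Lambda)\le Bp$ and all oracle subsets $\hat\omega$.}
\]

(iii) If $j_p/J\to\infty$, then $\eff(\omega)\to0$ in probability, uniformly over $t>0$ and $|\omega|\le p-j_p$. For each $\beta<1$, the power of these $T_\omega^2$-tests tends to $\alpha$ in probability, uniformly over the same $\omega$ and over all $t$ with $\hat\pi\le\beta$.

(iv) Uniformly in $t>0$, the efficiency of the overall $T^2$-test tends in probability to 1 if $(N-p)/J\to\infty$, and to 0 if $(N-p)/J\to0$.

\hd{Proof.} Write $\lambda_m$ for $\lambda_m(\hat\pi)$. Note that $(p\kappa^2)^{1/3}\le j^*\le J=o(p)$, so that
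\begin{equation}\label{room}
j^*/\max\{\kappa,(p\kappa^2)^{1/4}\}\to\infty .
\end{equation}
Put $j_0=\lfloor j^*\rfloor$ and $\eta=(j_0/J)^4\le1$. Considering $\nu\le J$ and $\nu>J$ separately, we find
\begin{equation}\label{eta}
\nu+j_0\asymp\nu+J,\qquad\eta\asymp j_0/(\nu+j_0).
\end{equation}
Let $\omega_0$ maximize $L_\omega$ among the subsets of size $p-j_0$. By \eqref{upper}, $(L/L_{\omega_0})^2\le1+M\eta$. Since $\eff(\omega_0)\le1$, every $\omega$ satisfies
\begin{equation}\label{compare}
\eff(\omega)\le\frac{\eff(\omega)}{\eff(\omega_0)}=\frac{L_\omega}{L_{\omega_0}}\cdot\frac{\lambda_{p-j_0}}{\lambda_{|\omega|}} .
\end{equation}
We bound the right side in three cases. None of the bounds depends on $t$.

\sub{Case 1: $|\omega|=p-j$ with $j_0\le j\le p/2$.} Put $v=j/j_0$ and $z=j/(\nu+j_0)$. Then
\[
\frac{p-j_0}{p-j}\le\min(2,1+4z),\qquad\frac{N-p+j}{N-p+j_0}\le1+z,
\]
and the product of these two bounds is at most $1+6z$. Integration of \eqref{rate}, together with \eqref{eta}, gives for large $p$
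\begin{equation}\label{gain}
\frac{\lambda_{p-j_0}}{\lambda_{p-j}}\le\Big(\frac{p-j_0}{p-j}\Big)^{3/5}\Big(\frac{N-p+j}{N-p+j_0}\Big)^{9/5}\le(1+C\eta v)^{9/5}\le(1+Cj/J)^{9/5}.
\end{equation}
Here $j$ need not be an integer. By \eqref{lower} and \eqref{compare},
\begin{equation}\label{main}
\eff(\omega)^2\le\frac{(1+M\eta)(1+C\eta v)^{18/5}}{1+\eta v^4/M}\le\frac{1+M\eta v^{18/5}}{1+\eta v^4/M}.
\end{equation}
The second inequality holds because the first numerator is convex in $\eta\in[0,1]$ and equals 1 at $\eta=0$. Taking the two $M$'s on the right to be equal, we see that $\eff(\omega)<1$ whenever $v>M^5$. Using the last bound in \eqref{gain} instead gives
\begin{equation}\label{far}
\eff(\omega)\le M(J/j)^{1/5}\qquad(J\le j\le p/2).
\end{equation}

\sub{Case 2: $|\omega|<p/2$, under (A).} By \eqref{lower}, $L_\omega/L_{\omega_0}\le M(J/p)^2=M\kappa/p$. By Proposition 2.2 and \eqref{eta},
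\[
\frac{\lambda_{p-j_0}}{\lambda_{|\omega|}}\le C\Big(\frac{pN}{N-p+j_0}\Big)^{1/2}\le\frac{Cp}{\sqrt{\nu+J}} .
\]
Hence $\eff(\omega)\le M\kappa/\sqrt{\nu+J}$, which tends to 0 in probability.

\sub{Case 3: $m:=|\omega|<p/2$, under (B).} H\"older's inequality gives $|\gamma_\omega|^2\le C(m/p)^{2/3}$. Lemma 3.3, applied to a superset if $m\le2$, gives $\sigma_\omega^2\ge d/M$. Therefore
\[
L_\omega\le|\zeta_\omega|^2/\sigma_\omega^2\le M(m/p)^{2/3}.
\]
By \eqref{rate}, $\lambda_{p/2}/\lambda_m\le C(p/m)^{3/5}$ for $m\ge n_0$. The same holds for $m<n_0$, because then $\lambda_{n_0}/\lambda_m\le C$ by \eqref{crude}. By \eqref{gain}, $\lambda_{p-j_0}/\lambda_{p/2}\le C(p/J)^{9/5}$. Finally $L_{\omega_0}\ge p/(M\kappa)=(p/J)^2/M$. Since $\frac23>\frac35$, \eqref{compare} gives $\eff(\omega)\le M(J/p)^{1/5}$, which tends to 0 in probability.

\medskip
An oracle subset has efficiency 1, so the three cases prove (i). With \eqref{far} they also prove the first part of (iii). The second part follows because the convexity in Proposition 2.2 gives
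\[
0\le\ell(\pi_{|\omega|}(\Lambda_\omega))\le\eff(\omega)\,\ell(\hat\pi).
\]

For (ii) it suffices to show that, for every sequence $\epsilon_p\downarrow0$, with probability tending to 1 no oracle subset at any of the specified $t$ discards $j_1:=\lfloor\epsilon_pj^*\rfloor$ or fewer variables. By \eqref{room} we may enlarge $\epsilon_p$ so that \eqref{upper} applies to $j=2j_1$. Let $\omega_1$ maximize $L_\omega$ among the subsets of size $p-2j_1$. Then
\[
\log(L/L_{\omega_1})\le M\epsilon_p^4\eta .
\]
Suppose that $|\hat\omega|\ge p-j_1$. For $m\le p-j_1$ we have $\lambda_m\le\lambda_{|\hat\omega|}=\Lambda_{\hat\omega}\le\Lambda$. The lower bound in \eqref{rate} therefore gives
\[
\log\frac{\lambda_{|\hat\omega|}}{\lambda_{p-2j_1}}\ge\log\frac{\lambda_{p-j_1}}{\lambda_{p-2j_1}}
\ge cj_1\Big(\frac1{N-p+2j_1}+\frac1{p+\Lambda}\Big)\ge\frac{cj_1}{\nu+j_0}\ge c\epsilon_p\eta .
\]
In the third inequality we use the first fraction if $N\le2Bp$. Otherwise $\nu=p$ and $\Lambda\le Bp$, and we use the second. Thus
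\[
0\ge\log\frac{\eff(\omega_1)}{\eff(\hat\omega)}\ge\epsilon_p\eta\,(c-M\epsilon_p^3).
\]
This requires $M\ge c\epsilon_p^{-3}$, an event whose probability tends to 0.

For (iv), let $\omega$ be the full set. If $(N-p)/J\to\infty$ then $j^*/\nu\to0$. By (i) and \eqref{rate}, with probability tending to 1,
\[
\eff(\omega)\ge\lambda_{|\hat\omega|}/\lambda_p\ge\exp(-Mj^*/\nu),
\]
and the right side tends to 1. If $(N-p)/J\to0$ then $j_0\sim J$, and \eqref{compare} and \eqref{rate} give
\[
\eff(\omega)\le M\frac{\lambda_{p-j_0}}{\lambda_{p-n_0}}\le M\Big(\frac{N-p+n_0}{N-p+j_0}\Big)^c,
\]
which tends to 0.\done

\medskip
The sequence $\gamma$ is arbitrary under (A), so the conclusions are uniform in $\gamma$. They therefore hold also when $\gamma$ has any distribution independent of $R$.

The first example shows that a comparison found in [P] survives for uniformly distributed $R$, although it does not indicate a small oracle subset.

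\hd{Example 4.2.} Let $\kappa=2$ and $N=p+2$, and let $\gamma$ vanish outside $\omega=\{1,2\}$, as in Cases 2 and 3 of [P, Examples 2.2 and 3.2]. For given $(\gamma,R)$, the pair beats the overall test for large $t$ if $L_\omega/L>Q$, and for small $t$ if $L_\omega/L>1/Z$. Here, by [P, (42) and (75)],
\[
\frac{pQ}2\to-\log(1-\alpha),\qquad\frac p{2Z}\to u_\alpha:=\frac{(1-\alpha)\log(1-\alpha)}{\alpha\log\alpha}.
\]
In \eqref{schur}, given $G_\omega$, now $z\sim N(0,L_\omega I)$ independently of $H'H\sim W_{p-2}(p-1,I)$. Hence $(L-L_\omega)/L_\omega\sim\chi^2_{p-2}/\chi^2_2$, and
\[
\Pr[L_\omega/L>u]=(1-u)^{(p-2)/2}.
\]
So the pair wins at distant alternatives with limiting probability $1-\alpha$, and at local alternatives with limiting probability $e^{-u_\alpha}$. For $\alpha=.05$ these are $.95$ and about $.72$. Yet by Theorem 4.1 \emph{both} tests have efficiency tending to 0. At every distance the oracle discards a number of variables of order $\sqrt p$, although $p-2$ of the variables have mean zero.\done

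\medskip
The second example shows that, for unrestricted $\gamma$, the order of $\kappa$ in (A) cannot be improved.

\hd{Example 4.3.} Assume \eqref{law}, let $\gamma=(1,0,\dots,0)'$, and suppose that $\kappa^2/(\nu+J)\to\infty$. We show that, with probability tending to 1, $\{1\}$ is the only oracle subset for all sufficiently small $t$.

The power of $T_\omega^2$ is $\alpha+\frac12Nt^2w(|\omega|)L_\omega+O(t^4)$. It thus suffices to show that $w(|\omega|)L_\omega<w(1)$ for all $|\omega|\ge2$, since the other singletons have $L_\omega=0$. By Proposition 2.2, $w(1)\ge c$. If $|\omega|=p-j\ge p/2$, Propositions 2.2 and 3.1 give
\[
w(|\omega|)L_\omega\le M\,\frac{\sqrt{\nu+j}}p\cdot\frac p\kappa\min\{1,(J/j)^2\}\le M\frac{\sqrt{\nu+J}}\kappa ,
\]
which tends to 0. If $p^{1/4}\le|\omega|<p/2$, they give $L_\omega\le M$ and $w(|\omega|)\le Cp^{-1/8}$.

There remain the sizes $2\le|\omega|<p^{1/4}$. Each off-diagonal entry of $R$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^d$, so their largest absolute value is $O_P(\sqrt{\log p/p})$. By Gershgorin's theorem, $L_\omega\le1+o_P(1)$ uniformly. By \eqref{delta} with $k=0$,
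\[
-\frac{\partial}{\partial a}\log w_0=\delta_0=\frac{a+b}{ab}\,\E\frac U{U+\theta V}>0 .
\]
For $\frac12\le a\le1$ and large $b$, $\theta$ is bounded, so $\delta_0\ge c$. Hence $w(|\omega|)\le w(2)\le e^{-c/2}w(1)$, which completes the argument.\done

\hd{5. Concluding remarks.} Measured by volume, the region in which a few variables are optimal becomes negligible as $p$ grows. This holds whatever the sample size, and even when only one mean differs from zero. The conclusion is asymptotic, with $\alpha$ fixed and with constants that have not been evaluated. It does not apply to structured families such as the intraclass matrices, which have volume zero. Example 4.3 shows that parsimony can return when a sparse mean is combined with a better-conditioned correlation matrix. Two questions remain.

\sub{The limit law.} For uniformly distributed $R$ and a fixed oracle power, does $(p-|\hat\omega|)/j^*$ converge in distribution in each of the three regimes of \S1.3?

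\sub{The well-conditioned case.} If $\kappa/p$ and $N/p$ have positive limits, $\gamma$ is uniform on the sphere, and the oracle power is fixed, does $|\hat\omega|/p$ converge, and to what value?

\bigskip
\centerline{\bf References}

\rf [BL] Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. {\it Mem. Amer. Math. Soc.} {\bf 261}, no.~1259.

\rf [BS] Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\it Statist. Sinica} {\bf 6} 311--329.

\rf [CD] Chen, Z. and Dongarra, J. J. (2005). Condition numbers of Gaussian random matrices. {\it SIAM J. Matrix Anal. Appl.} {\bf 27} 603--620.

\rf [CJL] Cai, T. T., Jiang, T., and Li, X. (2019). Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. arXiv:1905.08757.

\rf [DGP] Das Gupta, S. and Perlman, M. D. (1974). Power of the noncentral $F$-test: effect of additional variates on Hotelling's $T^2$-test. {\it J. Amer. Statist. Assoc.} {\bf 69} 174--180.

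\rf [DJPY] Dong, Z., Jiang, T., Pham, T., and Yao, J. (2026). Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.

\rf [FB] Frostig, T. and Benjamini, Y. (2019). Testing the equality of multivariate means when $p>n$ by combining the Hotelling and Simes tests. arXiv:1912.10472.

\rf [H] Hansen, P. R. (2026). Correlation matrices in high dimensions: volume, spectrum, and extremes. arXiv:2608.04162.

\rf [LJW] Lopes, M. E., Jacob, L. J., and Wainwright, M. J. (2011). A more powerful two-sample test in high dimensions using random projection. arXiv:1108.2401.

\rf [LKJ] Lewandowski, D., Kurowicka, D., and Joe, H. (2009). Generating random correlation matrices based on vines and extended onion method. {\it J. Multivariate Anal.} {\bf 100} 1989--2001.

\rf [M] Muirhead, R. J. (1982). {\it Aspects of Multivariate Statistical Theory,} Wiley, New York.

\rf [OS] Okhrin, Y. and Schmid, W. (2006). Distributional properties of portfolio weights. {\it J. Econometrics} {\bf 134} 235--256.

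\rf [P] Perlman, M. D. (2019). On the feasibility of parsimonious variable selection for Hotelling's $T^2$-test. arXiv:1910.03669.

\rf [S] Szarek, S. J. (1991). Condition numbers of random matrices. {\it J. Complexity} {\bf 7} 131--149.

\rf [W] Wang, Y. (2018). Random matrices and erasure robust frames. {\it J. Fourier Anal. Appl.} {\bf 24} 1--16.

\end{document}
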